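# Online Change Point Detection for Linear Dynamical Systems: Optimal Delay without Stability or Prior Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly abrupt changes in an unknown linear dynamical system can be detected from one trajectory. The finite sample guarantee of Xin, Chiu and Sundaram requires a state with bounded second moment, known bounds on the noise and the dynamics, and a window long enough to identify the system. We remove all three requirements. Our algorithm controls false alarms for every system, including explosive ones, and for every unknown noise covariance. With $n$ states and $p$ inputs, it detects a change of normalized Frobenius norm $\theta\le1$ within $O((\sqrt{n(n+p)L}+L)/\theta^2)$ steps, with error probabilities $e^{-L}$. The constant depends only on the norm of the normalized system matrices. We prove a matching lower bound. The algorithm also handles multiple change points of unknown sizes.

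## 1 Introduction

Online change point detection (CPD) asks for an alarm soon after the law of a data stream changes, and for no alarm otherwise. For independent data, order-optimal finite sample delays are known [2, 3]. Saha and Ramdas [4] recently obtained asymptotically optimal detectors with unknown pre- and post-change laws, including an example with Markov data. Linear dynamical systems add a difficulty: the data are correlated over time, and the state may grow without bound.

The closest work is that of Xin, Chiu and Sundaram [1], who compare least squares estimates from two windows of length about $N$. Their test has false alarm probability at most $\delta$ per step. It detects a change $\Delta$ within $N-2$ steps with probability at least $1-(2N+1)\delta-\delta_e$. For fixed tuning parameters and noise levels, $\delta_e$ decays like
$$N\exp\big(-c\|\Delta\|\sqrt{N/(n+p)}\big).$$
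The result assumes a uniformly bounded second moment of the state, and the threshold uses known bounds on the noise level and the system matrices.

Other guarantees for autoregressions also rely on stability or structure. For offline detection with $\|A\|<1$ and rank $R$, Enikeeva, Klopp and Rousselot [5] need about $Rn/\|\Delta\|_F^2$ samples, and their lower bound is smaller by a factor of at least $R$. The online method of [6] uses sparse estimation. The theory in [7] concerns stable systems, and [8] treats scalar systems with bounded signals. Instability is a real obstacle for methods based on estimation, since least squares can be inconsistent for explosive systems [9].

We obtain the following results.

- We give an algorithm whose false alarm guarantee needs no stability and no knowledge of the system, the noise covariance or the input variance (Theorem 1).
- We strengthen the true alarm guarantee of [1, Theorem 2]. The bounded moment assumption is removed, the spectral norm of the change is replaced by its Frobenius norm, and the factor $n+p$ is replaced by $\sqrt{n(n+p)}$. The noise term in the miss probability decays exponentially in $N$ instead of $\sqrt N$ (Theorem 2). The window need not be chosen in advance (Theorem 3).
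- We show that this delay is minimax optimal, up to a factor depending only on the norm of the system matrices, and that some dependence on this norm is necessary (Theorem 4).

The main step is to cut the trajectory into blocks of three transitions and form linear combinations that start and end at the origin. These combinations are exactly i.i.d. for every system, and their second moments respond to every change in the dynamics.

Several ingredients come from earlier work. Conditioning on intermediate states to obtain exact inference for autoregressions is due to Ogawara [10] and Dufour and Torrès [11]. Combining pieces of one trajectory is familiar from [12]. Our statistic is a cross U-statistic [13] for comparing covariances in Frobenius norm (compare [14]), calibrated by sign symmetry [15]. The lower bound uses random alternatives, as in [16].

## 2 Mathematical Notation and Terminology

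A prime denotes transposition. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle X,Y\rangle=\operatorname{tr}(X'Y)$. We write $\preceq$ for the semidefinite order, $\otimes$ for the Kronecker product and $I$ for an identity matrix. A standard Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries. The symbols $c,C,C_1$ denote positive absolute constants.

## 3 Problem formulation and algorithm

Consider the system
$$x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad k\ge0,\tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^p$ and $n,p\ge1$. The vectors $x_0$, $u_k\sim\mathcal N(0,\sigma_u^2I)$ and $w_k\sim\mathcal N(0,\Sigma_w)$ are mutually independent. The law of $x_0$ is arbitrary. The deterministic matrices $A_k,B_k$ are unknown, as are $\sigma_u>0$ and $\Sigma_w\succ0$. At step $k$ we observe $(x_{k+1},u_k)$.

Put $d=n+p$ and $z_k=[x_k'\ \ u_k']'$. We measure the dynamics in units of the noise:
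$$\Theta_k=\Sigma_w^{-1/2}\begin{bmatrix}A_k\Sigma_w^{1/2}&\sigma_uB_k\end{bmatrix},\qquad \Delta_k=\Theta_k-\Theta_{k-1}.$$
A step $k$ is a *change point* if $\Delta_k\ne0$. In the setting of [1], where $\Sigma_w=\sigma_w^2I$, we have $\Theta_k=[A_k\ \ (\sigma_u/\sigma_w)B_k]$.

**Windows.** Let $N\ge24n$ divide $k+1$, with $k+1\ge3N$. The *comparison* $(k,N)$ has *span* $\{k-3N+1,\dots,k\}$. The first $N$ steps of the span form the reference window ($i=0$), and the last $N$ form the test window ($i=1$). A comparison at level $\alpha\in(0,1/2]$ runs the three tests below with $\ell=\log(7/\alpha)$. It *fires* if any of them does.

**Bridge samples.** Let $M=\lfloor N/3\rfloor$ and $m=\lfloor(M-2n)/3\rfloor$, so that $m\ge\max\{2n,N/16\}$. Divide the first $3M$ steps of window $i$ into $M$ blocks $\{s,s+1,s+2\}$. For each block, form the column vectors
$$e=(x_s;\,x_{s+3}),\qquad h=(x_{s+1};\,x_{s+2};\,u_s;\,u_{s+1};\,u_{s+2}).$$
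Collect them in matrices $E_i$ and $H_i$ with $M$ columns. As a measurable function of $E_i$ alone, choose $O_i\in\mathbb R^{M\times3m}$ with
$$O_i'O_i=I,\qquad E_iO_i=0.$$
This is possible because $E_i$ has $2n$ rows. The *bridge samples* are the columns $(y_j^i;v_j^i)\in\mathbb R^{2n}\times\mathbb R^{3p}$, $1\le j\le3m$, of $H_iO_i$.

**Two moment tests.** Let $T=(m^{-1}\sum_{j\le m}y_j^0y_j^{0\prime})^{-1/2}$. For $j>m$, the two tests use, respectively,
$$D_j=T(y_j^1y_j^{1\prime}-y_j^0y_j^{0\prime})T,\qquad D_j=T(y_j^1v_j^{1\prime}-y_j^0v_j^{0\prime}).$$
In each case, set $G=\sum_{j=m+1}^{2m}D_j$ and $\xi_j=\langle G,D_{2m+j}\rangle$. The test fires if
$$\sum_{j=1}^m\xi_j>\gamma:=\inf_{\lambda>0}\frac1\lambda\Big(\ell+\sum_{j=1}^m\log\cosh(\lambda\xi_j)\Big).\tag{2}$$

**A least squares test.** This test, a version of the Chow test [17], is run only if $N\ge d$. Let $Z_i$ and $X_i$ have columns $z_s$ and $x_{s+1}$, for $s$ in window $i$. Put
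$$V_i=Z_iZ_i',\qquad R_i=X_iX_i'-X_iZ_i'V_i^{-1}Z_iX_i'.$$
Let $R$ be the same residual matrix for the two windows pooled. Let $Z_i^\circ$ consist of the first $d$ columns of $Z_i$, and put $V_i^\circ=Z_i^\circ Z_i^{\circ\prime}$, which is almost surely invertible. Define
$$g_i=\log(\det V_i/\det V_i^\circ),\qquad \tau=28(2d+2\ell+g_0+g_1).$$
The test fires if
$$\tau\le N/2\quad\text{and}\quad R\not\preceq(1+\tau/N)(R_0+R_1).\tag{3}$$

**Definition 1 (Separated Change Point).** A change point $k^*\ge4N$ is *$N$-separated* if the dynamics are constant on $\{k^*-4N,\dots,k^*-1\}$ and on $\{k^*,\dots,k^*+2N-2\}$.

Our window length $N$ corresponds to window length $2N$ in [1]. The guaranteed delays are then equal, and Definition 1 is weaker than the separation condition there. As in [1], $S_k$ records the most recent alarm.

> **Algorithm 1** (Online change point detection)
>
> **Input:** a set $\mathcal W$ of window lengths and levels $\alpha_k$. Set $S_{-1}=-1$.
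>
> For $k=0,1,2,\dots$:
> 1. Observe $(x_{k+1},u_k)$.
> 2. For every $N\in\mathcal W$ that divides $k+1$ and satisfies $k-S_{k-1}\ge3N$, run the comparison $(k,N)$ at level $\alpha_k$.
> 3. If a comparison fires, raise an alarm and set $S_k=k$. Otherwise set $S_k=S_{k-1}$.

Given $\delta\in(0,1/2]$, the *fixed window* version uses $\mathcal W=\{N\}$ and $\alpha_k=\delta$. The *adaptive* version uses $\mathcal W=\{24n\cdot2^j:j\ge0\}$ and $\alpha_k=\delta/(k+1)^2$.

**Remark 1.** The algorithm contains no unspecified constants. It needs only linear algebra and the scalar minimization in (2). The moment tests give the optimal rate. Test (3) is a safeguard for systems with a large norm but a state of moderate size.

## 4 Finite Sample Analysis of Algorithm 1

Section 4.1 analyzes one comparison, and Section 4.2 gives the main results. The longer proofs are in the appendix.

Replacing $x_k$ by $\Sigma_w^{-1/2}x_k$ preserves the kernel of $E_i$ and multiplies all vectors $Ty_j^i$ by one orthogonal matrix. Rescaling $u_k$ multiplies both sides of (2) by the same positive number. Test (3) is also invariant under both operations. In all proofs we therefore assume
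$$\Sigma_w=I,\qquad\sigma_u=1,\qquad\Theta_k=[A_k\ \ B_k].$$

### 4.1 Intermediate results

For a time-invariant system $\Theta$ started at $x_0=0$, let $\pi_\Theta$ be the conditional law of $(x_1;x_2;u_0;u_1;u_2)$ given $x_3=0$. This is a centered Gaussian law. The first lemma shows that the size of the state has no effect on the bridge samples.

**Lemma 1.** *Suppose the dynamics equal $\Theta^i$ throughout window $i$, for $i=0,1$. Then all bridge samples are independent, and $(y_j^i;v_j^i)\sim\pi_{\Theta^i}$.*

*Proof.* Consider a block starting at $s$, with dynamics $[A\ \ B]$. By linearity,
$$h=F_1x_s+h^\circ,\qquad x_{s+3}=A^3x_s+r,$$
where $(h^\circ,r)$ is the response from a zero state to the inputs and noise of the block. Gaussian conditioning gives $h^\circ=F_2r+\zeta$, where $\zeta\sim\pi_{[A\ B]}$ is independent of $r$. Hence $h=Fe+\zeta$, and the matrix $F=[F_1-F_2A^3\ \ F_2]$ is common to all blocks of the window. Since $E_iO_i=0$,
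$$H_iO_i=[\zeta_1^i\ \cdots\ \zeta_M^i]\,O_i.$$

The boundary states of both windows are functions of $x_0$, the vectors $r$, and the inputs and noise outside the blocks. This collection is independent of the vectors $\zeta_j^i$, which are themselves independent. Condition on it, so that $O_0$ and $O_1$ are fixed. Orthonormal combinations of i.i.d. centered Gaussian vectors are again i.i.d. with the same law. ∎

Let $W_i$ have columns $w_s$ for $s$ in window $i$, and put $W=[W_0\ \ W_1]$. The next bound is used for test (3).

**Lemma 2.** *If $N\ge d$ and $t>0$, then with probability at least $1-2e^{-t}$,*
$$\|V_i^{-1/2}Z_iW_i'\|^2\le28(d+t+g_i).$$

We can now control a comparison that contains no change.

**Lemma 3.** *If the dynamics are constant on its span, a comparison at level $\alpha$ fires with probability at most $\alpha$.*

*Proof.* Consider either moment test. By Lemma 1, exchanging the $j$th samples of the two windows preserves their law and changes the sign of $D_j$. Thus, given $T$ and $G$, the $\xi_j$ are independent and symmetric. Condition also on all $|\xi_j|$, which fixes $\gamma$. Then $\mathbb E e^{\lambda\sum\xi_j}=\prod\cosh(\lambda\xi_j)$. By Markov's inequality, for each $\lambda$ the sum $\sum\xi_j$ exceeds the expression minimized in (2) with probability at most $e^{-\ell}$. Passing to a minimizing sequence shows that the test fires with probability at most $e^{-\ell}$.

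For test (3), constant dynamics give $R\preceq WW'$ and $R_i=W_iW_i'-W_iZ_i'V_i^{-1}Z_iW_i'$. By Lemma 2 and Lemma 7 in the appendix, with probability at least $1-5e^{-\ell}$,
$$R\preceq WW'\preceq R_0+R_1+\tau I,\qquad \lambda_{\min}(WW')^{1/2}\ge\sqrt{2N}-\sqrt n-\sqrt{2\ell}.$$
If $\tau\le N/2$, then $d+\ell\le N/112$, and hence $WW'\succeq\frac32NI$. It follows that $R_0+R_1\succeq NI$, so (3) fails. The total probability is at most $7e^{-\ell}=\alpha$. ∎

Conditioning on the boundary states discards information. The moment tests also ignore the $3p\times3p$ covariance of $v$, which is what allows the factor $\sqrt{nd}$ in place of $d$. The following key lemma shows that the remaining moments still reveal every change.

For $(y;v)\sim\pi_{\Theta^i}$, put $\Gamma_i=\mathbb E[yy']$ and $K_i=\mathbb E[yv']$, and define
$$\epsilon_1=\|\Gamma_0^{-1/2}(\Gamma_1-\Gamma_0)\Gamma_0^{-1/2}\|_F,\qquad \epsilon_2=\|\Gamma_0^{-1/2}(K_1-K_0)\|_F.$$
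Also define
$$\Delta=\Theta^1-\Theta^0,\qquad b=\max_i\|\Theta^i\|,\qquad \kappa=\min\Big\{1,\frac{\|\Delta\|_F}{(1+b)^6}\Big\}.\tag{4}$$

**Lemma 4.** *For all $\Theta^0$ and $\Theta^1$, we have $\max\{\epsilon_1,\epsilon_2\}\ge\kappa/16$.*

*Proof.* We first compute the moments for one system $[A\ \ B]$. Put $\rho=1+b$ and $P=(I+BB')^{-1}$. The vectors $f_s=Bu_s+w_s$ are i.i.d. $\mathcal N(0,P^{-1})$, and $\mathbb E[u_s\mid f_s]=B'Pf_s$. When $x_0=x_3=0$ and $y=(x_1;x_2)$,
$$(f_0;f_1;f_2)=\mathcal Dy,\qquad \mathcal D=\begin{bmatrix}I&0\\-A&I\\0&-A\end{bmatrix}.$$
Hence $y$ has inverse covariance $Q=\mathcal D'(I_3\otimes P)\mathcal D$, and $\mathbb E[v\mid y]=Jy$ with $J=(I_3\otimes B'P)\mathcal D$. Explicitly,
$$Q=\begin{bmatrix}P+A'PA&-A'P\\-PA&P+A'PA\end{bmatrix},\qquad J=\begin{bmatrix}B'P&0\\-B'PA&B'P\\0&-B'PA\end{bmatrix}.\tag{5}$$
We have $\|Q\|\le\rho^2$ and $K=\Gamma J'$. Also $J\Gamma J'\preceq\operatorname{Cov}(v)\preceq I$, because Gaussian conditioning reduces covariance.

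Let $\epsilon=\max\{\epsilon_1,\epsilon_2\}$. We may assume $\epsilon\le1/2$. Then $\Lambda=\Gamma_0^{-1/2}\Gamma_1\Gamma_0^{-1/2}$ satisfies $\|\Lambda-I\|_F\le\epsilon$ and $\|\Lambda^{-1}\|\le2$. For a matrix $X$ that depends on the system, write $\partial(X)=\|X_1-X_0\|_F$. The identities
$$Q_1-Q_0=Q_0^{1/2}(\Lambda^{-1}-I)Q_0^{1/2},$$
$$\Lambda\Gamma_0^{1/2}(J_1-J_0)'=\Gamma_0^{-1/2}(K_1-K_0)-(\Lambda-I)\Gamma_0^{1/2}J_0'$$
give $\partial(Q)\le2\rho^2\epsilon$ and $\partial(J)\le4\rho\epsilon$. The same bounds hold for each block in (5).

Since $P=P(I+BB')P$, we can recover $P$ from these blocks:
$$P=(P+A'PA)-(PA)'(PA)-(B'PA)'(B'PA).$$
Use $\partial(X'X)\le2\max_i\|X_i\|\,\partial(X)$, together with $\|PA\|\le\rho$ and $\|B'PA\|\le\rho/2$. This yields
$$\partial(P)\le(2\rho^2+4\rho^3+4\rho^2)\epsilon\le10\rho^3\epsilon.$$
Finally, $P_1\Delta=(P_1\Theta^1-P_0\Theta^0)-(P_1-P_0)\Theta^0$ and $\|P_1^{-1}\|\le\rho^2$. Therefore
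$$\|\Delta\|_F\le\rho^2\big(\partial(PA)+\partial(PB)+\rho\,\partial(P)\big)\le16\rho^6\epsilon.\qquad∎$$

The next lemma gives the power of rule (2) on independent Gaussian data. It does not require $m\ge r$.

**Lemma 5.** *For $i=0,1$ and $m<j\le3m$, let $(a_j^i;c_j^i)\in\mathbb R^q\times\mathbb R^r$ be independent centered Gaussian vectors whose laws depend only on $i$. Assume $\operatorname{Cov}(a_j^i)\preceq I$ and $\operatorname{Cov}(c_j^i)\preceq I$. Put $D_j=a_j^1c_j^{1\prime}-a_j^0c_j^{0\prime}$ and $\Psi=\mathbb ED_j$. Suppose $m\ge q$, $t\ge\ell$, $0<\epsilon\le\min\{1,\|\Psi\|_F\}$ and*
$$m\epsilon^2\ge C(\sqrt{qrt}+t).$$
*Then (2) holds with probability at least $1-3e^{-t}$.*

Together, these results give the power of a comparison.

**Lemma 6.** *Suppose the dynamics equal $\Theta^i$ throughout window $i$, and use the notation (4). Let $\eta\in(0,1/2]$ and $L=\log\frac1{\alpha\eta}$. A comparison at level $\alpha$ fires with probability at least $1-\eta$ under either of the following conditions.*

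*(i) $N\kappa^2\ge C(\sqrt{ndL}+L)$.*

*(ii) The span does not contain step $0$, $\mathbb E[x_s'\Sigma_w^{-1}x_s]+p\le\beta$ on both windows, and*
$$N\min\{1,\|\Delta\|^2\}\ge C\big(\log(1/\alpha)+d\log(N\beta/\eta)\big).$$

*Proof.* Part (ii) is proved in the appendix. For (i), take $t=\log\frac7{\alpha\eta}\le3L$. Since $m\ge N/16$, the hypothesis makes $m/(n+t)$ larger than any prescribed absolute constant. By Lemmas 1 and 7, with probability at least $1-2e^{-t}$ the singular values of $T\Gamma_0^{1/2}$ lie in $[1/2,2]$. Condition on such a $T$, which is independent of the samples with $j>m$.

The vectors $a_j^i=Ty_j^i/(2\sqrt{1+\epsilon_1})$ then have covariance at most $I$. Rule (2) is scale invariant, so the two moment tests are those of Lemma 5 with $c_j^i=a_j^i$ and $c_j^i=v_j^i$. Their signals satisfy, respectively,
$$\|\Psi\|_F\ge\frac{\epsilon_1}{16(1+\epsilon_1)},\qquad \|\Psi\|_F\ge\frac{\epsilon_2}{4\sqrt{1+\epsilon_1}}.$$
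If $\epsilon_1\ge1/2$, the first is at least $1/48$. Otherwise one of them is at least $\max\{\epsilon_1,\epsilon_2\}/24$. By Lemma 4, one signal is always at least $\kappa/384$. Apply Lemma 5 to that test, with $\epsilon=\kappa/384$, $q=2n$ and $r\le3d$. The total failure probability is at most $5e^{-t}\le\eta$. ∎

### 4.2 Main results: False alarms, true alarms and optimality

The first theorem holds for every system of the form (1).

**Theorem 1 (Probability of False Alarm).** *In the fixed window version, $\mathbb P(S_k=k)\le\delta$ whenever $\Theta_{k-3N+1}=\dots=\Theta_k$. In the adaptive version, with probability at least $1-\delta$, no comparison with constant dynamics on its span ever fires.*

*Proof.* The first claim is Lemma 3. The second follows from Lemma 3 and a union bound, since $\sum_{N\in\mathcal W}\sum_{j\ge3}\delta/(jN)^2\le\delta$. ∎

For a change point $k^*\ge2N$, define the *bracketing comparison* to be $(k,N)$ with $k=(\lceil k^*/N\rceil+1)N-1$. Its reference window lies in $\{k^*-2N,\dots,k^*-1\}$, and its test window lies in $\{k^*,\dots,k^*+2N-2\}$.

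**Theorem 2 (Probability of True Alarm).** *Consider the fixed window version and an $N$-separated change point $k^*$. Let $\eta\in(0,1/2]$, and put*
$$b=\max\{\|\Theta_{k^*-1}\|,\|\Theta_{k^*}\|\},\qquad \kappa=\min\Big\{1,\frac{\|\Delta_{k^*}\|_F}{(1+b)^6}\Big\},\qquad L=\log\frac1{\delta\eta}.$$
*If*
$$N\ge C\,\frac{\sqrt{n(n+p)L}+L}{\kappa^2},\tag{6}$$
*then*
$$\mathbb P\Big(\bigcup_{t=k^*}^{k^*+2N-2}\{S_t=t\}\Big)\ge1-2\delta-\eta.$$
*The same conclusion holds if, instead of (6), $\sup_k\mathbb E[x_k'\Sigma_w^{-1}x_k]+p\le\beta$ and*
$$N\ge C\,\frac{\log(1/\delta)+(n+p)\log(N\beta/\eta)}{\min\{1,\|\Delta_{k^*}\|^2\}}.\tag{7}$$

*Proof.* Let $(k,N)$ be the bracketing comparison. By Lemma 6, its firing condition holds with probability at least $1-\eta$. The algorithm runs it unless there is an alarm at $k-2N$ or $k-N$.

If one of these two steps precedes $k^*$, its span lies in $\{k^*-4N,\dots,k^*-1\}$, so an alarm there has probability at most $\delta$. If it does not precede $k^*$, an alarm there already lies in the required interval. A union bound completes the proof. ∎

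**Remark 2 (Interpretation of Theorem 2).** Condition (6) places no restriction on the eigenvalues of the system or on the size of the state.

*Effects of $N$ and $\delta$.* For large $N$, condition (6) allows
$$\eta=\delta^{-1}\exp\big(-c\min\{N\kappa^2,\ N^2\kappa^4/(nd)\}\big).$$
The exponent is eventually linear in $N$, whereas the exponent in [1] grows like $\sqrt N$. The term $(2N+1)\delta$ becomes $2\delta$ because we compare only once every $N$ steps.

*Effects of the dimensions and of $\Delta$.* For fixed $b$ and fixed error probabilities, a small change needs a window of order $\sqrt{n(n+p)}/\|\Delta\|_F^2$. The bound in [1] needs at least order $(n+p)/\|\Delta\|^2$.

*Effect of $b$.* Condition (6) contains the factor $(1+b)^{12}$, which we have not optimized. Under the bounded moment assumption of [1], condition (7) avoids this factor. For $\|\Delta\|\le1$ it still improves the order of the window in [1], where the logarithm multiplying $n+p$ is squared.

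The adaptive version finds a suitable window for each change by itself.

**Theorem 3 (Multiple Changes of Unknown Sizes).** *Let $k_1<k_2<\cdots$ be the change points, finite or infinite in number, and define $\kappa_i$ for $k_i$ as in Theorem 2. Put $L_i=\log(2k_i/\delta)$. Let $N_i$ be the smallest element of $\mathcal W$ with*
$$N_i\kappa_i^2\ge4C(\sqrt{ndL_i}+L_i),$$
*where $C$ is the constant of Lemma 6. Suppose $k_i-k_{i-1}\ge2N_i+2N_{i-1}$ for all $i$, with $k_0=N_0=0$. Then, with probability at least $1-2\delta$, the adaptive version raises exactly one alarm in each interval $\{k_i,\dots,k_i+2N_i-2\}$, and no other alarms.*

*Proof.* Since $2N_i\le k_i$, the bracketing comparison for $k_i$ with length $N_i$ has level $\alpha\ge\delta/(4k_i^2)$. Take $\eta_i=\delta/(2k_i^2)$. Then $\log\frac1{\alpha\eta_i}\le4L_i$ and $\sum_i\eta_i\le\delta$. By Lemma 6 and Theorem 1, with probability at least $1-2\delta$ every bracketing comparison meets its firing condition, and no comparison with constant dynamics does. We work on this event.

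Suppose the $(i-1)$th alarm occurs at a step $S$ in its stated interval, with $S=-1$ when $i=1$. Later comparisons have spans starting after $S$, so none fires before $k_i$. The bracketing comparison for $k_i$ has a span starting at or after $k_i-2N_i>S$. It is therefore run unless another alarm has already occurred. In both cases the $i$th alarm lies in its stated interval, and induction applies. If there is a last change point, all spans after its alarm have constant dynamics, so there are no further alarms. ∎

Finally, we show that no algorithm improves the order of (6).

**Theorem 4 (Lower Bound).** *Let $\Sigma_w=I$, $\sigma_u=1$ and $x_0\sim\mathcal N(0,I)$. Fix $b\ge1$, $\theta\in(0,1/4]$, $\delta,\eta\in(0,1/8]$ and integers $k^*,N\ge1$. Put $L=\log\frac1{\delta\eta}$. Let $\mathcal A$ be an event determined by the observations up to step $k^*+N-1$ and by independent randomization, such as an alarm in $\{k^*,\dots,k^*+N-1\}$. Suppose that, among systems with $\sup_k\|\Theta_k\|\le b$,*

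- *$\mathbb P(\mathcal A)\le\delta$ whenever there is no change point;*
- *$\mathbb P(\mathcal A)\ge1-\eta$ whenever $k^*$ is the only change point and $\|\Delta_{k^*}\|_F\ge\theta$.*

*Then the following hold.*

*(i) If $k^*\le4N$, or if $d\theta^4\le nL$, then $N\theta^2\ge c(\sqrt{ndL}+L)$.*

*(ii) If $k^*\le4N$ and $p$ is sufficiently large given $n,b,\theta,L$, then $N\theta^2\ge c\,b^2\sqrt{ndL}$.*

**Remark 3 (Interpretation of Theorem 4).** Apply Theorems 1 and 2 with level $\min\{\delta,\eta\}/4$ and with $\eta/2$ in place of $\eta$. The interval in Theorem 2 contains at most two comparisons, so both requirements of Theorem 4 are met on it. Thus, for fixed $b$ and when the spacing between changes is comparable to the delay, the optimal delay is of order
$$\frac{\sqrt{n(n+p)L}+L}{\theta^2}$$
for all $n,p,\theta,\delta,\eta$ in the stated ranges.

The second case of (i) always applies when $p\le n$. There, even an arbitrarily long history before the change does not help. Part (ii) shows that polynomial dependence on $b$ cannot be removed from (6).

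## 5 Examples

We illustrate the results analytically, with $\Sigma_w=I$ and $\sigma_u=1$.

**An integrator.** In the aircraft model simulated in [1], the last column of every $A_k$ is the fifth coordinate vector. Noise accumulates in the altitude, so $\mathbb E\|x_k\|^2\ge k$. No uniform bound on the second moment exists, but condition (6) does not need one.

**A change spread over many directions.** Let $p=1$ and $B=0$. Let $A$ change from $0$ to $\varepsilon U$, where $U$ is orthogonal and $n\varepsilon^2\le1$. Condition (6) asks for a window of order $(\sqrt L+L/n)/\varepsilon^2$. The bound in [1] asks for at least order $n/\varepsilon^2$.

**An explosive system with many inputs.** Let $A=2I$ and $p=n^3$, and let $B$ change from $0$ to a matrix of Frobenius norm one. For fixed error probabilities, the delay is $O(n^2)$. For large $n$, the change is detected from fewer samples than there are inputs, although the state grows exponentially.

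## 6 Conclusion

We gave an online detector for linear dynamical systems that needs neither stability nor prior knowledge, and we determined the minimax delay for small changes in systems of bounded norm. The sharp dependence on that norm remains open: our upper bound has exponent $12$ and our lower bound has exponent $2$. Lemma 1 relies on Gaussian noise and full state observation, and it would be useful to relax both assumptions.

## Appendix

### A.1 Auxiliary results

**Lemma 7** ([18, Theorem II.13]). *Let $\Omega$ be a $q\times m$ standard Gaussian matrix with $q\le m$, and let $t>0$. Each of the bounds*
$$\|\Omega\|\le\sqrt m+\sqrt q+\sqrt{2t},\qquad \lambda_{\min}(\Omega\Omega')^{1/2}\ge\sqrt m-\sqrt q-\sqrt{2t}$$
*holds with probability at least $1-e^{-t}$.*

Integrating the first bound gives $(\mathbb E\|\Omega\|^t)^{1/t}\le C\sqrt{m+t}$ for $t\ge1$.

**Lemma 8** ([19, Theorem 1], in the matrix form of [1, Lemma 7]). *Let $(\mathcal F_s)$ be a filtration. Suppose $z_s$ is $\mathcal F_{s-1}$-measurable, and $w_s$ is $\mathcal F_s$-measurable with conditional law $\mathcal N(0,I_n)$ given $\mathcal F_{s-1}$. Fix $V^\circ\succ0$, $k\ge0$ and $t>0$, and put $V=V^\circ+\sum_{s=1}^kz_sz_s'$. With probability at least $1-e^{-t}$,*
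$$\Big\|V^{-1/2}\sum_{s=1}^kz_sw_s'\Big\|^2\le\frac{32}9\Big(n\log9+t+\frac12\log\frac{\det V}{\det V^\circ}\Big).$$

### A.2 Proof of Lemma 2

Split $Z_iW_i'=\sum z_sw_s'$ after its first $d$ terms. Since $\|V_i^{-1/2}Z_i^\circ\|\le1$, Lemma 7 bounds the contribution of those terms by $\sqrt n+\sqrt d+\sqrt{2t}\le\sqrt{6(d+t)}$.

For the other terms, condition on the trajectory through the first $d$ transitions of the window. Lemma 8 with $V^\circ=V_i^\circ$ bounds their contribution by $\sqrt{8(d+t+g_i)}$. Each bound fails with probability at most $e^{-t}$, and $(\sqrt6+\sqrt8)^2\le28$. ∎

### A.3 Proof of Lemma 5

Let $\|U\|_F=1$. Write one sample as $a=F_1\omega$ and $c=F_2\omega$, with $\omega$ standard Gaussian and $\|F_1\|,\|F_2\|\le1$. Then $a'Uc$ is a quadratic form in $\omega$ whose eigenvalues $\lambda_l$ satisfy $\sum\lambda_l^2\le1$. For $|s|\le1/4$, its centered log moment generating function is
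$$\sum_l\Big(-s\lambda_l-\tfrac12\log(1-2s\lambda_l)\Big)\le2s^2.$$
The two samples in $D_j$ are independent, so
$$\mathbb E\exp\big(s\langle U,D_j-\Psi\rangle\big)\le e^{4s^2},\qquad|s|\le1/4.\tag{8}$$

*Step 1: the direction of $G$.* Put $\psi=\|\Psi\|_F$. A Chernoff bound using (8), with $U=\Psi/\psi$ and $s=-\epsilon/16$, gives
$$\mathbb P\big(\langle G,\Psi\rangle<m\psi^2/2\big)\le e^{-m\epsilon^2/64}\le e^{-t}.$$

*Step 2: the norm of $G$.* Fix $i$ and let $Y=\sum_{j=m+1}^{2m}a_jc_j'$. Let $\tilde Y$ be an independent copy built from $(\tilde a_j,\tilde c_j)$. Put $a_j^\pm=(a_j\pm\tilde a_j)/\sqrt2$ and $c_j^\pm=(c_j\pm\tilde c_j)/\sqrt2$. Then
$$Y-\tilde Y=\sum_ja_j^+c_j^{-\prime}+\sum_ja_j^-c_j^{+\prime}.$$
The plus variables are independent of the minus variables. Each sum therefore has the law of $\operatorname{Cov}(a)^{1/2}\Omega_1\Omega_2'\operatorname{Cov}(c)^{1/2}$, where $\Omega_1\in\mathbb R^{q\times m}$ and $\Omega_2\in\mathbb R^{r\times m}$ are independent standard Gaussian matrices.

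Projecting the rows of $\Omega_2$ onto the row space of $\Omega_1$ gives $\|\Omega_1\Omega_2'\|_F\le\|\Omega_1\|\chi$. Here $\chi^2$ is chi-square with $qr$ degrees of freedom and is independent of $\Omega_1$. Since $m\ge\max\{q,t\}$ and $t\ge1$, Jensen's inequality and Lemma 7 yield
$$\big(\mathbb E\|Y-\mathbb EY\|_F^t\big)^{1/t}\le\big(\mathbb E\|Y-\tilde Y\|_F^t\big)^{1/t}=O\big(\sqrt{m(qr+t)}\big).$$
Add the bounds for $i=0,1$ and apply Markov's inequality. With probability at least $1-e^{-t}$,
$$\|G-m\Psi\|_F\le C_1\sqrt{m(qr+t)}.$$

On the events of Steps 1 and 2,
$$\frac{\langle G,\Psi\rangle}{\|G\|_F}\ge\mu:=\frac14\min\Big\{\epsilon,\ \frac{\epsilon^2\sqrt m}{C_1\sqrt{qr+t}}\Big\}.$$
If $C$ is large enough, the hypothesis gives $m\mu^2\ge128t$.

*Step 3: the threshold.* Condition on such a $G$ and take $\lambda=\mu/(16\|G\|_F)$. By (8), with $U=G/\|G\|_F$ and $s=-\mu/8$, we have $\mathbb Ee^{-2\lambda\xi_j}\le e^{-\mu^2/16}$. Since $(1+e^{-x})/2\le e^{-x/4}$ on $[0,1]$,
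$$\mathbb E\big[e^{-\lambda\xi_j}\cosh(\lambda\xi_j)\big]=\tfrac12\big(1+\mathbb Ee^{-2\lambda\xi_j}\big)\le e^{-\mu^2/64}.$$
If (2) fails, then $\prod_je^{-\lambda\xi_j}\cosh(\lambda\xi_j)\ge e^{-\ell}$. By Markov's inequality, this has probability at most $e^{\ell-m\mu^2/64}\le e^{-t}$. ∎

### A.4 Proof of Lemma 6(ii)

Put $t=\log(11/\eta)$ and $\Upsilon=\log(1/\alpha)+d\log(N\beta/\eta)$. For $s\ge1$, the vector $z_s$ given $z_0,\dots,z_{s-1}$ is Gaussian with covariance $I$. Thus, for a unit vector $\nu$ determined by $z_0,\dots,z_{s-1}$, the conditional expectations satisfy
$$\mathbb E|\nu'z_s|^{-1/2}\le2,\qquad \mathbb Ee^{-(\nu'z_s)^2}\le3^{-1/2}.\tag{9}$$
For each window, each of the following statements fails with probability at most $e^{-t}$.

1. We have $\operatorname{tr}V_i\le N\beta e^t$. This is Markov's inequality.
2. We have $\log\det V_i^\circ\ge-4(d+t)$. Indeed, $|\det Z_i^\circ|\ge\prod_s|\nu_s'z_s|$, where $\nu_s$ is a unit vector orthogonal to the earlier columns. By (9), $\mathbb E(\det V_i^\circ)^{-1/4}\le2^d$, and Markov's inequality applies.
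3. We have $\|Z_i'\nu\|^2\ge N/4$ for all $\nu$ in a $\frac14(\beta e^t)^{-1/2}$-net of the unit sphere. By (9), each $\nu$ fails with probability at most $e^{N/4}3^{-N/2}\le e^{-N/4}$, and the net can be chosen with at most $(12\sqrt{\beta e^t})^d$ points. This is the small-ball argument of [20].

Add the events of Lemma 2 for both windows, and the event $\|W\|^2\le3N$ from Lemma 7. All of them hold together with probability at least $1-11e^{-t}=1-\eta$.

Statements 1 and 3 give $V_i\succeq(N/16)I$. Statements 1 and 2 and Lemma 2 show that $\tau$ and $\|V_i^{-1/2}Z_iW_i'\|^2$ are at most $C_1\Upsilon$. For $C$ large enough, it follows that $\tau\le N/2$, and that $\hat\Theta^i=X_iZ_i'V_i^{-1}$ satisfies
$$\|\hat\Theta^i-\Theta^i\|\le4\sqrt{C_1\Upsilon/N}\le\|\Delta\|/4.$$
Completing the square in the pooled regression gives
$$R-R_0-R_1=(\hat\Theta^1-\hat\Theta^0)(V_0^{-1}+V_1^{-1})^{-1}(\hat\Theta^1-\hat\Theta^0)'.$$
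Its largest eigenvalue is at least $N\|\Delta\|^2/128>3\tau$. On the other hand, $(\tau/N)\|R_0+R_1\|\le(\tau/N)\|W\|^2\le3\tau$. Hence (3) holds. ∎

### A.5 Proof of Theorem 4

We compare a mixture $\mathbb P_0$ of systems without a change to a mixture $\mathbb P_1$ of systems changing at $k^*$. Let $\mathcal J=\mathrm{KL}(\mathbb P_0\|\mathbb P_1)+\mathrm{KL}(\mathbb P_1\|\mathbb P_0)$. Suppose each mixture gives mass at least $1-e^{-L}$ to its class in the theorem. Then $\mathbb P_0(\mathcal A)\le2\delta$ and $\mathbb P_1(\mathcal A)\ge1-2\eta$. Data processing and $L\ge\log64$ give
$$\mathcal J\ge\tfrac12\log\frac9{64\delta\eta}\ge\frac L4.\tag{10}$$

Put $q=\lceil n/2\rceil$ and $r=d-q$, so that $qr\ge nd/4$. Let $\Theta_k$ vanish except for a block $\Phi_k$ in its first $q$ rows and last $r$ columns. The last $r$ coordinates $\phi_k$ of $z_k$ are then i.i.d. standard Gaussian, whatever $\Phi_k$ is. The first $q$ coordinates of $x_{k+1}$ equal $\Phi_k\phi_k$ plus independent noise. We may therefore compute $\mathcal J$ given all $\phi_k$ and then average.

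First compare $\Phi_k\equiv0$ with a change from $0$ to a matrix whose only nonzero entry is $\theta$. Here $\mathcal J=N\theta^2$, so $N\theta^2\ge L/4$. This proves (i) when $qr\le32L$. For $qr>32L$, it remains to show that $N\theta^2\ge c\sqrt{ndL}$.

Let $\Phi^*$ have i.i.d. $\mathcal N(0,s^2)$ entries, where $s^2=2\theta^2/(qr)$. By the chi-square Chernoff bounds, $\theta\le\|\Phi^*\|_F\le2\theta$ except with probability $2e^{-qr/16}\le e^{-L}$. Let $G_0\in\mathbb R^{r\times k^*}$ and $G_1\in\mathbb R^{r\times N}$ collect the $\phi_k$ before $k^*$ and from $k^*$ on.

In each mixture below, the $q$ rows of responses are conditionally i.i.d. centered Gaussian. If their covariances under the two mixtures are $\Sigma_0,\Sigma_1\succeq\lambda I$, the conditional divergence is
$$\frac q2\operatorname{tr}\big(\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\big)\le\frac q{2\lambda^2}\|\Sigma_1-\Sigma_0\|_F^2.\tag{11}$$
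We can always take $\lambda=1$.

*Part (i) with $k^*\le4N$.* Compare $\Phi_k\equiv\Phi^*$ with a change from $-\Phi^*$ to $\Phi^*$. The covariances differ only in their off-diagonal blocks, and
$$\mathbb E\|\Sigma_1-\Sigma_0\|_F^2=8s^4\,\mathbb E\|G_0'G_1\|_F^2=8s^4k^*Nr.$$
Thus $\mathcal J\le64N^2\theta^4/(qr)$, and (10) gives $N\theta^2\ge\sqrt{ndL}/32$.

*Part (i) with $d\theta^4\le nL$.* Compare $\Phi_k\equiv0$ with a change from $0$ to $\Phi^*$. Since $\mathbb E\|G_1'G_1\|_F^2=Nr(N+r+1)$,
$$\mathcal J\le\frac{2N^2\theta^4}{qr}+\frac{4N\theta^4}q.$$
By (10), one of these terms is at least $L/8$. In the first case, $N\theta^2\ge\sqrt{ndL}/8$. In the second, $N\theta^2\ge nL/(64\theta^2)\ge\sqrt{ndL}/64$.

*Part (ii).* We may assume $N\theta^2\le b^2\sqrt{ndL}$, so that $k^*+N=O(\sqrt r)$ as $p\to\infty$. Take the two mixtures from the case $k^*\le4N$. In both, add to every $\Phi_k$ one independent matrix $\Phi^\circ$ with i.i.d. $\mathcal N(0,b^2/(16r))$ entries. By Lemma 7, $\|\Phi^\circ\|\le b/2$ with probability tending to one. Since $2\theta\le b/2$, inequality (10) still applies for large $p$.

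Both covariances gain the term $\frac{b^2}{16r}[G_0\ G_1]'[G_0\ G_1]$, and their difference is unchanged. For large $p$, Lemma 7 lets us take $\lambda=b^2/64$ in (11), except on an event of probability at most $e^{-r/32}$. On that event we take $\lambda=1$. Its contribution is $o(1)$ by the Cauchy–Schwarz inequality, because $\mathbb E\|\Sigma_1-\Sigma_0\|_F^4$ is bounded by a polynomial in $r$. Hence
$$\frac L4\le\frac{64^3N^2\theta^4}{b^4qr}+o(1),$$
which proves (ii). ∎
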